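# A sharp lower bound for the iterative plug-in P-spline smoother

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the error of the iterative plug-in rule for P-splines, which is built on Wand's approximation of the optimal penalty, when the number of knots grows. The basis consists of truncated powers of degree $q-1$ with $K$ equidistant knots, where $n^{1/(2q+1)}\ll K\ll n$. We assume a $C^q$ trend, short-memory errors, a consistently estimated variance factor and a starting penalty that is not too large. With the exact matrix inverse, the rule keeps at least half of the degrees of freedom, has an averaged squared error of order $K/n$, and is inconsistent for its own target. In practice the inverse is replaced by a spectral cut-off. For every trend outside two hyperplanes, we prove that no choice of cut-off, even a data-dependent one, gives an error of smaller order than $\min(K,n^{1/(2q)})/n$. All but countably many fixed cut-offs attain this order. For such trends and cubic splines with $K\ge n^{1/8}$, the best possible rate of the rule is therefore $n^{-7/8}$, whereas the minimax rate is $n^{-8/9}$. A modified cut-off closes the gap.

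## 1 Introduction

P-splines (Eilers and Marx, 1996) combine a generous number $K$ of knots with a ridge penalty. The value of $K$ is expected to matter little, because the penalty takes over the control of smoothness (Ruppert, 2002). For the truncated polynomial basis, Wand (1999), hereafter WMP99, gave a closed-form approximation of the optimal penalty. Feng and Härdle (2020), hereafter FH20, extended it to time series errors and turned it into an IPI (iterative plug-in) algorithm, which they used to fit the P-Spline-GARCH model. See also Letmathe and Feng (2022). FH20 report that the selected penalty adapts to $K$. In their Remark A.1 they also observe that the expansion behind the formula is not justified for large $K$, and they suspect that the formula is suboptimal.

The available theory does not say how much is lost. WMP99 and Kauermann (2005) keep the basis fixed. Claeskens et al. (2009), Schwarz and Krivobokova (2016) and Xiao (2019) let $K$ grow, but with a deterministic penalty. Krivobokova (2013) studies selection by risk estimation and by likelihood. We know of no rate result for Wand's rule with a growing number of knots.

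We first show that the rule, evaluated exactly, cannot adapt to $K$. Whatever the data, it retains at least half of the degrees of freedom. A finite-sample bound shows that the penalties reported in FH20 exceed any possible value of the exact formula by a factor of more than 600.

This directs attention to a short implementation remark in FH20: the Gram matrix is inverted by a generalized inverse. A numerical generalized inverse discards small eigenvalues, which is a well-known form of regularization (Hansen, 1987). It raises the question of how good the algorithm can become if the cut-off is tuned.

Our main results answer this question. Let $q$ be the order of the spline, and assume a $C^q$ trend, short-memory errors, a consistent variance factor, a moderate starting value and $n^{1/(2q+1)}\ll K\ll n$. For every trend outside two hyperplanes, the best order of the averaged squared error over all cut-off rules is exactly
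$$\min\{K,\;n^{1/(2q)}\}/n .$$
The lower bound holds even if the cut-off is chosen anew in each iteration with knowledge of the true trend. A fixed cut-off attains it and selects a penalty proportional to $K$, which is the pattern seen in the simulations of FH20. The optimal rate $n^{-2q/(2q+1)}$ of Stone (1982) is never reached for these trends.

The obstruction is a boundary layer. In this respect it resembles the boundary bias found by Rice and Rosenblatt (1983), but here it occurs in the selector and is present even for polynomial trends, which the smoother reproduces exactly.

The smoother and the algorithm are defined in Section 2. Section 3 treats the exact inverse and Section 4 the generalized inverse. Section 5 returns to the reported numbers, and Section 6 concludes. All proofs are in the appendix.

## 2 The P-spline smoother and the IPI-algorithm

### 2.1 The model and the smoother

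Let
$$y_t=m(\tau_t)+\zeta_t,\qquad \tau_t=(t-0.5)/n,\qquad t=1,\dots,n,$$
and $Y=(y_1,\dots,y_n)'$. A function and the vector of its values at the $\tau_t$ are denoted by the same letter, and $\|\cdot\|$ is the Euclidean norm.

Fix a degree $p\ge1$ and put $q=p+1$, $N=K+q$, $\delta=1/(K+1)$ and $x_j=j\delta$. The matrix $T=(X,Z)$ has columns $\tau^k$, $0\le k\le p$, in $X$ and $(\tau-x_j)_+^p$, $1\le j\le K$, in $Z$. A spline is written as $X\beta+Z\theta$ with $\beta=(\beta_0,\dots,\beta_p)'$. Let $D$ be the diagonal matrix with $q$ zeros followed by $K$ ones. The smoother and its averaged squared error are
$$S_\lambda=T(T'T+\lambda D)^{-1}T',\qquad \mathrm{ASE}(\lambda)=n^{-1}\|S_\lambda Y-m\|^2 .$$
Our $\lambda$ is the $\lambda^*$ of FH20. The smoothing parameter in their tables is $\lambda^{1/(2p)}$.

### 2.2 The algorithm

Let $\ell_1\ge\dots\ge\ell_N$ be the eigenvalues of $T'T$, with orthonormal eigenvectors $v_j$. For a cut-off $\epsilon\in[0,1)$, let $r$ be the number of $\ell_j$ exceeding $\epsilon\ell_1$, and define
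$$G_\epsilon=\sum_{j\le r}\ell_j^{-1}v_jv_j',\qquad M_\epsilon=TG_\epsilon DG_\epsilon T'.$$
Thus $G_0=(T'T)^{-1}$. The R function `ginv` computes $G_\epsilon$, by default with $\epsilon\approx1.5\cdot10^{-8}$. For a pilot vector $f$ and a variance factor $v>0$, Wand's formula is
$$W_\epsilon(f,v)=\frac{v\operatorname{tr}M_\epsilon}{\|M_\epsilon f\|^2+v\operatorname{tr}M_\epsilon^2}.\tag{1}$$
Here $\operatorname{tr}M_\epsilon^k=\operatorname{tr}(G_\epsilon D)^k$.

Let $\sigma^2$ be the sum of all autocovariances of $\zeta_t$, which is $2\pi c_f$ in FH20. The target of the algorithm is $\lambda_A=W_0(m,\sigma^2)$. For uncorrelated errors it minimizes the risk of the linearized smoother $S_0-\lambda M_0$. Equation (10) of FH20 prints the norm without its square. We use the square, as this derivation requires.

The IPI-algorithm starts from $\lambda_0$ and computes
$$\lambda_i=W_{\epsilon_i}\big(S_{\lambda_{i-1}}Y,\ \hat\sigma_i^2\big),\qquad i=1,2,\dots\tag{2}$$
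The output $\hat\lambda$ is one of $\lambda_1,\lambda_2,\dots$, selected by an arbitrary stopping rule. The smoother $S_\lambda$ itself is computed exactly. We use the following conditions.

**A1.** *$m\in C^q[0,1]$.*

**A2.** *$\zeta_t$ is stationary with mean zero, absolutely summable autocovariances and fourth-order cumulants, and $\sigma^2>0$.*

**A3.** *$K/n^{1/(2q+1)}\to\infty$ and $K/n\to0$.*

**A4.** *The starting value is deterministic with $\lambda_0=o(nK)$. The $\hat\sigma_i^2$ are positive and $\sup_i|\hat\sigma_i^2-\sigma^2|=o_p(1)$.*

A3 describes the range in which a penalty is needed. If $K=O(n^{1/(2q+1)})$, the variance of the unpenalized fit is already at most of the minimax order. A4 allows any fixed starting value, and it allows $\hat\sigma_i^2=\sigma^2$. Our lower bounds are therefore not caused by the estimation of the variance factor.

### 2.3 Preliminary results

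Write $M_0=\sum_{j=1}^K\mu_ju_ju_j'$, with $0<\mu_1\le\dots\le\mu_K$ and orthonormal $u_j$. Let $S_\infty$ be the projection onto the columns of $X$. Then
$$S_\lambda=S_\infty+\sum_{j=1}^K\frac{u_ju_j'}{1+\lambda\mu_j},\qquad \|\theta\|^2=\sum_{j=1}^K\mu_j(u_j's)^2\quad\text{for } s=X\beta+Z\theta.\tag{3}$$
Define
$$\chi_n=(p!)^2n\delta^{2q-1},\qquad \nu(\omega)=\Big\{\sum_{k\in\mathbb Z}(\omega+2\pi k)^{-2q}\Big\}^{-1},\qquad \nu(0)=0 .$$
Below, $c$ and $C$ are positive constants, and $a\asymp b$ means $cb\le a\le Cb$ for all large $n$. The next lemma collects facts of a standard kind; compare Schwarz and Krivobokova (2016) and Xiao (2019).

**Lemma 1.** *Let A1–A3 hold.*

*i) Uniformly in $j$, $\mu_j\asymp j^{2q}/(nK)$ and $\ell_j\asymp nKj^{-2q}$. Uniformly in $C\le j\le K-C$,*
$$\chi_n\mu_j=\{1+o(1)\}\,\nu\big(\pi\{j+O(1)\}/N\big).$$

*ii) We have $\sum_j\mu_j(u_j'm)^2\le C/K$, and $\|S_\lambda m-m\|^2\le C(\lambda/K+nK^{-2q})$ for all $\lambda\ge0$.*

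*iii) Let $A$ be a deterministic non-negative definite matrix with range in that of $T$, bounded norm and $\operatorname{tr}A\to\infty$. Then $\zeta'A\zeta=\{\sigma^2+o_p(1)\}\operatorname{tr}A$. Moreover,*
$$\Xi:=\max_{1\le r\le K}\frac1r\Big\{\|S_\infty\zeta\|^2+\sum_{j\le r}(u_j'\zeta)^2\Big\}=O_p(1).$$

By Lemma 1, a deterministic penalty $\lambda\asymp Kn^{1/(2q+1)}$ gives $\mathrm{ASE}=O_p(n^{-2q/(2q+1)})$. This is the benchmark for what follows.

## 3 The algorithm with the exact inverse

Write $\langle g(\nu)\rangle=\pi^{-1}\int_0^\pi g(\nu(\omega))\,d\omega$, and put
$$x_A=\frac{\langle\nu\rangle}{\langle\nu^2\rangle},\qquad \Phi(x)=\frac{\langle\nu\rangle}{\langle\nu^2\rangle+\langle\nu^2(1+x\nu)^{-2}\rangle}.$$

**Theorem 1.** *i) Let $T$ have full column rank. For every $f$ and every $v>0$, the penalty $\lambda=W_0(f,v)$ satisfies*
$$\operatorname{tr}S_\lambda\ge q+\frac K2,\qquad \operatorname{tr}S_\lambda^2\ge q+\frac K4,\qquad \lambda\le\frac{(p!)^2\delta^{2p}(n\delta+1)}{\binom{2q}{q}}.\tag{4}$$

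*ii) Let A1–A4 hold and let all $\epsilon_i=0$. Then $\lambda_A/\chi_n\to x_A$. Uniformly in $i\ge1$,*
$$\frac{\lambda_i}{\chi_n}=\Phi\Big(\frac{\lambda_{i-1}}{\chi_n}\Big)+o_p(1),\qquad \mathrm{ASE}(\lambda_i)=\frac{\sigma^2K}{n}\Big\{\big\langle(1+\nu\lambda_i/\chi_n)^{-2}\big\rangle+o_p(1)\Big\}.$$
*In particular, the error is of exact order $K/n$. Uniformly in $i\ge2$,*
$$\lambda_i/\lambda_A\le\Phi(x_A)/x_A+o_p(1),\qquad\text{where }\ \Phi(x_A)/x_A<1.\tag{5}$$

Part i) uses only that the first term in the denominator of (1) is non-negative. It therefore holds with or without the square, and no better pilot can help.

Theorem 1 of FH20 asserts that $\hat\lambda/\lambda_A\to1$, under conditions that allow $K$ to grow. Their algorithm makes at least two steps. For formula (1), inequality (5) disproves that assertion under A3, even when $\sigma^2$ is known. The pilot is consistent, but $M_0$ amplifies its noise to the size of the other term in the denominator.

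## 4 The algorithm with a generalized inverse

### 4.1 A lower bound for every cut-off

A positive cut-off removes the largest eigenvalues of $G_0$, which force the bound (4). It also has a side effect. The matrix $M_0$ annihilates polynomials, but $M_\epsilon$ does not. The following lemma is the main technical result of the paper.

**Lemma 2.** *Let A3 hold. There are $r_0,c_0,c,C>0$, depending only on $p$, with the following property for large $n$. If $r_0\le r\le c_0K$, then for every $\beta\in\mathbb R^q$,*
$$\|M_\epsilon X\beta\|\ge c\Big(\frac{r}{K\ell_r}\Big)^{1/2}\Big\{|\beta_p|-C\Big(\frac rK\Big)^{1/2}\|\beta\|\Big\}.$$

Since $\operatorname{tr}M_\epsilon\le r/\ell_r$, the rank cancels in (1). The polynomial part of the trend thus holds the penalty at $O(K)$ throughout this range of ranks.

Let $\kappa_1\ge\kappa_2\ge\dots$ and $\varphi_1,\varphi_2,\dots$ be the eigenvalues and orthonormal eigenfunctions on $L^2[0,1]$ of the kernel
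$$\mathcal K(\tau,\tau')=\int_0^1(\tau-x)_+^p(\tau'-x)_+^p\,dx .$$
The kernel is positive on $(0,1]^2$. By the Perron–Jentzsch theorem, $\kappa_1$ is simple and $\varphi_1$ may be taken positive on $(0,1]$.

**A5.** *$m^{(p)}(0)\ne0$ and $\int_0^1m\varphi_1\ne0$.*

A5 excludes two hyperplanes of $C^q[0,1]$. Its second part holds for every trend of constant sign. Put
$$d_n=\min\{K,\;n^{1/(2q)}\}.$$

**Theorem 2.** *Let A1–A5 hold. For every $\eta>0$ there is a $c>0$ with the following property. For any cut-offs $\epsilon_1,\epsilon_2,\dots\in[0,1)$, which may depend on $n$, on the data and on $m$,*
$$\liminf_{n\to\infty}\ \Pr\Big\{\inf_{i\ge1}\mathrm{ASE}(\lambda_i)\ge c\,d_n/n\Big\}\ge1-\eta .$$

The expected error is therefore also bounded below by a multiple of $d_n/n$. Under A3 we have $d_n/n^{1/(2q+1)}\to\infty$, so the minimax rate is missed at each such trend.

### 4.2 A fixed cut-off attains the bound

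**Theorem 3.** *Let A1–A4 hold. Let all $\epsilon_i$ equal a fixed $\epsilon\in(0,1)$ that is not one of the ratios $\kappa_j/\kappa_1$. Put $r=\#\{j:\kappa_j>\epsilon\kappa_1\}$, and assume that $\int m\varphi_j\ne0$ for some $j\le r$. Then*
$$\sup_{i\ge1}\Big|\frac{\lambda_i}K-\Lambda\Big|=o_p(1),\qquad \Lambda=\frac{\sigma^2\sum_{j\le r}\kappa_j^{-1}}{\sum_{j\le r}\kappa_j^{-2}\big(\int m\varphi_j\big)^2},\tag{6}$$
*and $\mathrm{ASE}(\hat\lambda)$ is of exact order $d_n/n$ in probability. If in addition $K/n^{1/(2q)}\to\infty$, then*
$$n^{1-1/(2q)}\,\mathrm{ASE}(\hat\lambda)\ \xrightarrow{\ p\ }\ \frac{(2q-1)\,\sigma^2}{4q^2\sin\{\pi/(2q)\}}\Big\{\frac{(p!)^2}{\Lambda}\Big\}^{1/(2q)}.\tag{7}$$

A5 implies the condition on $m$ in Theorem 3, so Theorem 2 is sharp at every trend to which it applies. The limit (7) depends neither on $K$ nor on the starting value. In this sense the algorithm does adapt to $K$, and it does so because of the cut-off.

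The constant $\Lambda$ is not invariant under adding a constant to $m$, although the optimal penalty is. In the P-Spline-GARCH model, $y_t$ is a log-squared return, so a change of units adds a constant to $m$. Under the conditions of Theorem 3, the limiting amount of smoothing therefore depends on the units in which returns are measured.

### 4.3 Closing the gap

The loss comes from applying the cut-off before the polynomial part has been removed. Let $\tilde Z=(I-S_\infty)Z$. Let $\tilde G_\epsilon$ be the generalized inverse of $\tilde Z'\tilde Z$ with relative cut-off $\epsilon$, and put $\tilde M_\epsilon=\tilde Z\tilde G_\epsilon^2\tilde Z'$. For $\epsilon=0$ this equals $M_0$.

**Proposition 1.** *Let A1–A4 hold. Use $\tilde M_\epsilon$ in place of $M_\epsilon$ in (1), with $\epsilon=n^{-2q/(2q+1)}$. Then $\mathrm{ASE}(\hat\lambda)=O_p(n^{-2q/(2q+1)})$.*

The proposition locates the obstruction. It does not say that the modified rule is consistent for the optimal penalty.

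## 5 The reported data examples

The examples in Table 1 of FH20 have $p=3$, $K=40$ and $n\le7660$. For these values, (4) gives $\lambda^{1/6}<0.053$. The reported values of $\hat\lambda^{1/6}$ lie between $0.155$ and $0.232$. On the scale of $\lambda$ they exceed the bound by a factor of more than 600. They cannot have come from the formula with the exact inverse.

Table 2 of FH20 gives simulation means of $\hat\lambda^{1/6}$ for several $K$. Raising them to the sixth power and multiplying by $10^7/K$ gives the following values.

| $K$ | 30 | 40 | 50 | 60 | 70 |
|---|---|---|---|---|---|
| S&P | 2.68 | 2.56 | 2.50 | 2.45 | 2.41 |
| SAP | 13.1 | 12.7 | 12.4 | 12.2 | 12.1 |

The reported penalties are nearly proportional to $K$, as in (6). Over the same range, the bound in (4) falls by a factor of more than 300. The ratio of the rates $n^{-7/8}$ and $n^{-8/9}$ is $n^{1/72}$, about $1.13$ at $n=7641$, so Theorem 2 is compatible with the good performance found in FH20.

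This comparison with Theorem 3 is qualitative. FH20 do not state their cut-off, we have not run their code, and we do not claim that $\Lambda$ is numerically accurate at these values of $K$.

## 6 Concluding remarks

Under A1–A5, the best rate of the IPI-algorithm over all cut-offs is $\min(K,n^{1/(2q)})/n$. The exact formula gives $K/n$. A generic fixed cut-off attains the best rate, and no tuning of the cut-off improves its order. Removing the polynomial part first and letting the cut-off decrease with $n$ restores the minimax rate.

The consistency in A4 is assumed here, and has not been verified for the lag-window estimator of FH20. Theorems 2 and 3 concern a fixed trend. The best rate of the unmodified algorithm that holds uniformly over a ball of $C^q[0,1]$ cannot be faster than that of Theorem 2, but we have not determined it.

## Appendix. Technical details and proofs of results

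**Proof of Lemma 1.** i) Write a spline as $s=\sum_{j=1}^Na_jB_j$. Here the $B_j$ are the uniform B-splines of degree $p$ and spacing $\delta$ whose supports meet $(0,1)$, normalized to sum to one. Let $\Delta^q$ be the $K\times N$ matrix of $q$-th differences.

The jump of $s^{(p)}$ at $x_j$ is $p!\,\theta_j$. On each knot interval, $s$ is a polynomial, the $q$ non-vanishing B-splines are linearly independent, and there are $n\delta+O(1)$ design points. Equivalence of norms on polynomials gives, uniformly in $s$,
$$\theta=\frac{\Delta^qa}{p!\,\delta^p},\qquad \|s\|^2=\{1+o(1)\}\,n\int_0^1s^2\asymp n\delta\|a\|^2.\tag{A.1}$$
Up to a uniform factor $1+o(1)$, the $\chi_n\mu_j$ are thus the non-zero eigenvalues of the form $\|\Delta^qa\|^2$ relative to $\delta^{-1}\int s^2$.

If the first $q$ and the last $q$ entries of $a$ vanish, these two forms coincide with circulant forms of size $N$. Their symbols are $\{2\sin(\omega/2)\}^{2q}$ and, by Poisson summation, $\{2\sin(\omega/2)\}^{2q}/\nu(\omega)$. The function $1/\nu$ is convex on $(0,2\pi)$ and symmetric about $\pi$, so $\nu$ increases on $[0,\pi]$. The $j$-th smallest relative eigenvalue of the circulant forms is therefore $\nu(2\pi\lfloor j/2\rfloor/N)$. By the Courant–Fischer theorem, agreement on a subspace of codimension $2q$ shifts the indices by at most $2q$. This proves the expansion.

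Since $\nu(\omega)\asymp\omega^{2q}$ on $[0,\pi]$, the order of $\mu_j$ follows for $C\le j\le K-C$. For the remaining indices, use monotonicity and two bounds on $\Delta^q$. Its norm is at most $2^q$. Its smallest singular value is at least $cK^{-q}$, because it is a product of $q$ first-difference matrices, each of full row rank with smallest singular value at least $c/K$.

The matrix $G_0^{1/2}DG_0^{1/2}$ has $q$ zero eigenvalues and the eigenvalues $\mu_j$. It equals $G_0$ minus a non-negative definite matrix of rank $q$. Hence $\mu_{j-q}\le1/\ell_j$ for $j>q$, and $1/\ell_j\le\mu_j$ for $j\le K$. Also $\ell_1\le\operatorname{tr}T'T\le nN$. Finally, $\|\beta\|^2+\|\theta\|^2\le C\delta^{-2p}\|a\|^2$ and (A.1) give $\ell_N\ge cnK^{1-2q}$. These bounds give the order of every $\ell_j$.

ii) By quasi-interpolation (de Boor and Fix, 1973), there is a spline $s^*=X\beta^*+Z\theta^*$ such that
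$$\sup|(m-s^*)^{(k)}|\le C\delta^{q-k},\qquad 0\le k\le p,\tag{A.2}$$
with derivatives taken piecewise. Since $m^{(p)}$ is continuous, $|\theta_j^*|\le C\delta$ and hence $\|\theta^*\|^2\le C/K$. By (3),
$$\sum_j\mu_j(u_j'm)^2\le2\|\theta^*\|^2+2\mu_K\|m-s^*\|^2\le C/K.$$
The bias bound follows from $\|m-S_0m\|\le\|m-s^*\|$ and $\{x/(1+x)\}^2\le x$ for $x\ge0$.

iii) A spline vector $f$ of norm one satisfies $\max_tf_t^2\le CK/n$ and $\sum_t(f_{t+1}-f_t)^2\le C(K/n)^2$, by (A.1) and the inverse inequalities for polynomials. Hence $\sum_tf_tf_{t+l}\to1$ for each fixed $l$, uniformly in $f$. By dominated convergence, $\operatorname{var}(f'\zeta)\to\sigma^2$ uniformly in $f$. So $E\,\zeta'A\zeta=\{\sigma^2+o(1)\}\operatorname{tr}A$.

In $\operatorname{var}(\zeta'A\zeta)$, the covariance terms are at most $C\operatorname{tr}A^2$, since the covariance matrix of $\zeta$ has bounded norm. The same bound holds for the cumulant term, by $2|A_{st}A_{uv}|\le A_{st}^2+A_{uv}^2$ and A2. Chebyshev's inequality proves the first claim. Applied to the projections in the definition of $\Xi$ at $r=1,2,4,\dots$ and $r=K$, it gives $\Pr(\Xi>L)\le C/L^2$ for large $L$. $\Diamond$

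**Proof of Theorem 1.** i) Let $\bar\mu=K^{-1}\sum_j\mu_j$. By (1) and the Cauchy–Schwarz inequality,
$$\lambda\le\sum_j\mu_j\Big/\sum_j\mu_j^2\le1/\bar\mu .$$
Jensen's inequality gives $\sum_j(1+\lambda\mu_j)^{-k}\ge K(1+\lambda\bar\mu)^{-k}\ge K2^{-k}$ for $k=1,2$.

For the last bound, let $\mathbf B=(B_j(\tau_t))$. The matrix $\mathbf B'\mathbf B$ has non-negative entries and row sums $\sum_tB_j(\tau_t)$. These are at most $n\delta+1$, because $B_j$ is unimodal, is bounded by one and has integral $\delta$. Hence $\mathbf B'\mathbf B\le(n\delta+1)I$, and
$$K\bar\mu=\frac{\operatorname{tr}\{(\mathbf B'\mathbf B)^{-1}(\Delta^q)'\Delta^q\}}{(p!\,\delta^p)^2}\ge\frac{K\binom{2q}q}{(p!\,\delta^p)^2(n\delta+1)} .$$

ii) Put $\nu_j=\chi_n\mu_j$. By Lemma 1 i), the $\nu_j$ are bounded and $K^{-1}\sum_jg(\nu_j)\to\langle g(\nu)\rangle$ for continuous $g$. We have
$$\frac{W_0(f,v)}{\chi_n}=\frac{\sum_j\nu_j}{v^{-1}\|\chi_nM_0f\|^2+\sum_j\nu_j^2}.\tag{A.3}$$
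By Lemma 1 ii) and A3, for all $\lambda\ge0$,
$$\|\chi_nM_0S_\lambda m\|^2\le\|\chi_nM_0m\|^2\le\chi_n^2\mu_K\,C/K\le CnK^{-2q}=o(K).$$
This proves $\lambda_A/\chi_n\to x_A$.

By Lemma 1 iii), for each fixed $x\ge0$,
$$\frac{\|\chi_nM_0S_{x\chi_n}\zeta\|^2}{K}\xrightarrow{\ p\ }\sigma^2\Big\langle\frac{\nu^2}{(1+x\nu)^2}\Big\rangle,\qquad \frac{\|S_{x\chi_n}\zeta\|^2}{K}\xrightarrow{\ p\ }\sigma^2\Big\langle\frac1{(1+x\nu)^2}\Big\rangle .$$
Both left-hand sides decrease in $x$, and the limits are continuous and vanish at infinity. The convergence is therefore uniform in $x\ge0$.

The first limit and (A.3) give the recursion. Also, (A.3) gives $\lambda_i/\chi_n\le x_A+o(1)$ for $i\ge1$. So $\|S_{\lambda_i}m-m\|^2=O(nK^{-2q})=o(K)$, and the second limit gives the formula for the error. Finally, $\Phi$ is continuous and increasing with $\Phi(x_A)<x_A$, which proves (5). $\Diamond$

**Proof of Lemma 2.** Vectors in $\mathbb R^q$ are identified with vectors in $\mathbb R^N$ by appending zeros, and $e_0,\dots,e_p$ are the corresponding unit vectors. For $\alpha>0$ define
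$$\rho=\rho(\alpha)=(nK/\alpha)^{1/(2q)},\qquad h_k=\rho^{2(p-k)+1}/K,\qquad H=\operatorname{diag}(h_0,\dots,h_p),$$
and $\Gamma(\alpha)=X'(ZZ'+\alpha I)^{-1}X$. The ridge identity gives
$$\beta'\Gamma(\alpha)\beta=\min_\theta\big\{\|X\beta+Z\theta\|^2/\alpha+\|\theta\|^2\big\}.\tag{A.4}$$

*Step 1: the boundary layer.* We show that, for a small constant $c_1\le1$,
$$cH\le\Gamma(\alpha)\le CH\qquad\text{if }1\le\rho\le c_1K.\tag{A.5}$$
Let $s$ be the spline with coefficients $(\beta,\theta)$, let $P(\tau)=\sum_k\beta_k\tau^k$, and put $w=K\rho^{-2q}$. At most $2K/\rho$ knots lie in $[0,1/\rho]$. The Cauchy–Schwarz inequality, rescaling and (A.1) give, in this order,
$$\int_0^{1/\rho}(s-P)^2\le2w\|\theta\|^2,\qquad \int_0^{1/\rho}P^2\asymp w\,\beta'H\beta,\qquad \frac{\|s\|^2}{\alpha}\asymp\frac1w\int_0^1s^2.\tag{A.6}$$
Hence $\beta'H\beta\le C(\|s\|^2/\alpha+\|\theta\|^2)$, which is the lower bound.

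For the upper bound, use only the $J\asymp K/\rho$ knots in $(0,1/\rho]$. The spline vanishes on $[1/\rho,1]$ if
$$\sum_{j\le J}\theta_j(\rho x_j)^{p-k}=(-1)^{p-k+1}\binom pk^{-1}\rho^{p-k}\beta_k,\qquad 0\le k\le p .$$
If $c_1$ is small, then $J$ is large, and the matrix with entries $J^{-1}\sum_{j\le J}(\rho x_j)^{k+l}$, $0\le k,l\le p$, is close to the Hilbert matrix. The solution of least norm therefore satisfies
$$\|\theta\|^2\le CJ^{-1}\sum_k\rho^{2(p-k)}\beta_k^2\le C\beta'H\beta .$$
For this spline, (A.6) also gives $\|s\|^2/\alpha\le C\beta'H\beta$. This proves (A.5).

*Step 2: a smoothed spectral measure.* Let $R(\alpha)$ be the upper left $q\times q$ block of $\alpha(T'T+\alpha I)^{-1}$. Taking a Schur complement gives $R=(I+\Gamma)^{-1}$. Denote derivatives in $\alpha$ by a dot. For $z\in\mathbb R^q$ put
$$F_z(\alpha)=\sum_{j=1}^N\frac{\alpha\ell_j}{(\alpha+\ell_j)^2}(v_j'z)^2=\alpha\,z'\dot Rz=z'R(-\alpha\dot\Gamma)Rz .$$
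We claim that, for a large constant $\rho_0$ and uniformly in $z$,
$$F_z(\alpha)\asymp\sum_{k=0}^pz_k^2\min(h_k,h_k^{-1})\qquad\text{if }\rho_0\le\rho\le c_1K.\tag{A.7}$$

For the upper bound, note that $F_{e_k}\le\min(R_{kk},1-R_{kk})$. By (A.5), $R\le CH^{-1}$ and $I-R\le CH$. It remains to use $F_z\le q\sum_kz_k^2F_{e_k}$.

For the lower bound, note that each $h_k$ is proportional to $\alpha^{-b}$ for some $b$ with $1/(2q)\le b\le1-1/(2q)$. By (A.5), there is a constant $L_0>1$ such that $\Gamma(L_0\alpha)\le\Gamma(\alpha)/2$ whenever $\rho_0:=L_0^{1/(2q)}\le\rho\le c_1K$. Each form $\beta'\Gamma(\alpha)\beta$ is convex in $\alpha$, so
$$-\alpha\dot\Gamma(\alpha)\ge\frac{\Gamma(\alpha)-\Gamma(L_0\alpha)}{L_0-1}\ge cH .$$
With $x=Rz$ we obtain $F_z\ge c\,x'Hx$. Since $z=x+\Gamma x$,
$$|z_k|\le|x_k|+\Gamma_{kk}^{1/2}(x'\Gamma x)^{1/2}\le C(h_k^{-1/2}+h_k^{1/2})(x'Hx)^{1/2}.$$
This proves (A.7).

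*Step 3: passing to the sharp cut-off.* Take $\alpha=L\ell_r$, with a constant $L>1$ to be chosen. By Lemma 1, $\rho(\ell_r)\asymp r$. Once $L$ is fixed, we can therefore choose $r_0$ and $c_0$ so that (A.7) applies at both $\ell_r$ and $\alpha$ whenever $r_0\le r\le c_0K$. For $j>r$ we have $\ell_j\le\ell_r$, and hence
$$\frac{\alpha\ell_j}{(\alpha+\ell_j)^2}\le\frac{\ell_j}{L\ell_r}\le\frac4L\,\frac{\ell_r\ell_j}{(\ell_r+\ell_j)^2}.$$
By (A.7) and the bound on the exponents $b$, we have $F_z(\ell_r)\le CL^{1-1/(2q)}F_z(\alpha)$, where $C$ does not depend on $L$. The indices $j>r$ thus contribute at most $4CL^{-1/(2q)}F_z(\alpha)$ to $F_z(\alpha)$. Fix $L$ so that this is at most $F_z(\alpha)/2$.

Write $G=G_\epsilon$. Using $\alpha\ell_j/(\alpha+\ell_j)^2\le\alpha/\ell_j$ and $h_p=\rho/K\le1$, we get
$$z'Gz=\sum_{j\le r}\frac{(v_j'z)^2}{\ell_j}\ge\frac{F_z(\alpha)}{2\alpha}\ge c\,\frac{r}{K\ell_r}\,z_p^2 .\tag{A.8}$$

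Let $\Pi=\sum_{j\le r}v_jv_j'$ and $z=\beta-(I-D)\Pi\beta\in\mathbb R^q$. Since $GT'T=\Pi$ and $G\Pi=G$, we have $M_\epsilon X\beta=TGD\Pi\beta=TGz$. Therefore $\|M_\epsilon X\beta\|^2=z'Gz$. Moreover, $|z_p-\beta_p|\le\|\Pi e_p\|\,\|\beta\|$, and
$$\|\Pi e_p\|^2\le2\sum_j\frac{\ell_j}{\ell_j+\ell_r}(v_j'e_p)^2=2\{1-R_{pp}(\ell_r)\}\le Cr/K .$$
Inserting this into (A.8) proves the lemma. $\Diamond$

**Proof of Theorem 2.** We bound one step of (2) for all ranks simultaneously. Write $G=G_\epsilon$ and $M=M_\epsilon$.

*Step 1: traces and noise.* The non-zero eigenvalues of $M$ are those of $G^{1/2}DG^{1/2}$. This matrix is $G$ minus a non-negative definite matrix of rank at most $q$. By interlacing and Lemma 1,
$$\operatorname{tr}M\le r/\ell_r,\qquad\text{and}\qquad \operatorname{tr}M^2\ge\sum_{j\le r-q}\ell_j^{-2}\ge c\,r/\ell_r^2\quad\text{if }r\ge2q.\tag{A.9}$$

Let $r\le K$. Split $S_\lambda\zeta=f_1+f_2$, where $f_2$ is the component in the span of the $u_j$ with $j>r$. Then $\|f_1\|^2\le\Xi r$. By (3) and the Cauchy–Schwarz inequality,
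$$|f_2'T\vartheta|^2\le\|\vartheta\|^2\sum_{j>r}(u_j'\zeta)^2/\mu_j\qquad\text{for all }\vartheta\in\mathbb R^N.$$
Summation over dyadic blocks gives
$$\|T'f_2\|^2\le C\ell_r\sum_{j>r}(r/j)^{2q}(u_j'\zeta)^2\le C\ell_r\,\Xi r .$$
Since $\|TG\|=\ell_r^{-1/2}$, we have $\|Mf_1\|\le\ell_r^{-1}\|f_1\|$ and $\|Mf_2\|\le\ell_r^{-3/2}\|T'f_2\|$. Consequently,
$$\|MS_\lambda\zeta\|^2\le C\,\Xi\operatorname{tr}M^2\qquad\text{for all }\lambda\ge0\text{ and }2q\le r\le K.\tag{A.10}$$

*Step 2: the signal.* Let $\lambda\le\eta_0nK$, and write $S_\lambda m=X\beta^\lambda+Z\theta^\lambda$. By (3) and Lemma 1 ii), $\|\theta^\lambda\|^2\le C/K$. Apply (A.4) and (A.5) to the spline $S_\lambda m-s^*$, with a fixed $\rho\ge1$. Since every $h_k\ge\rho/K$, we obtain
$$\|\beta^\lambda-\beta^*\|^2\le C\{\rho^{2q-1}(\eta_0+K^{-2q})+\rho^{-1}\}.$$
By (A.2), $\beta^*$ tends to $\beta^m=(m^{(k)}(0)/k!)_{0\le k\le p}$, and $\beta_p^m\ne0$ by A5. Choose $\rho$ large and then $\eta_0$ small, so that $\|\beta^\lambda-\beta^m\|\le|\beta_p^m|/2$ for large $n$.

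We also have $\|MZ\theta^\lambda\|\le\ell_r^{-1/2}\|\theta^\lambda\|\le C(K\ell_r)^{-1/2}$. By Lemma 2, there are thus constants $r_1\ge2q$ and $0<c_2\le1$, depending on $m$, such that
$$\|MS_\lambda m\|^2\ge c\,\frac r{K\ell_r}\qquad\text{for }\lambda\le\eta_0nK\text{ and }r_1\le r\le c_2K.\tag{A.11}$$

*Step 3: bounded ranks.* Let $g_j=Tv_j/\sqrt{\ell_j}$. Then
$$M=\sum_{j,k\le r}(\ell_j\ell_k)^{-1/2}(v_j'Dv_k)\,g_jg_k',\qquad \|(I-D)v_j\|^2=\frac{\|X'g_j\|^2}{\ell_j}\le\frac{qn}{\ell_j}.$$
For bounded $r$ this gives, in operator norm,
$$nKM=\sum_{j\le r}\frac{nK}{\ell_j}\,g_jg_j'+O(1/K).\tag{A.12}$$
Identify vectors in $\mathbb R^n$ with step functions on $[0,1]$. Then $TT'/(nK)$ is an integral operator whose kernel converges uniformly to $\mathcal K$. Hence $\ell_j/(nK)\to\kappa_j$, and $\sqrt n\,g_1\to\varphi_1$ in $L^2$ for a suitable choice of sign. By Lemma 1,
$$n^{-1}\|S_\lambda Y-m\|^2\le C\{\lambda/(nK)+K^{-2q}+\Xi K/n\}.\tag{A.13}$$
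Fix a constant $L$. After decreasing $\eta_0$, A5 and (A.13) give $|g_1'S_\lambda Y|\ge c\sqrt n$ on the event $\Xi\le L$, for large $n$ and all $\lambda\le\eta_0nK$. By (A.12), on this event
$$\|MS_\lambda Y\|^2\ge c/(nK^2)\qquad\text{for }\lambda\le\eta_0nK\text{ and }r<r_1.\tag{A.14}$$

*Step 4: conclusion.* Choose $L$ so that the event $\{\Xi\le L,\ \sup_i\hat\sigma_i^2\le2\sigma^2\}$ has probability at least $1-\eta$ for large $n$. Work on this event, and let $C_L$ denote constants that may depend on $L$. Suppose that $\lambda_{i-1}\le\eta_0nK$, and let $r$ be the rank used in step $i$. Put
$$Q=\|MS_{\lambda_{i-1}}Y\|^2/\hat\sigma_i^2+\operatorname{tr}M^2,$$
so that $\lambda_i=\operatorname{tr}M/Q$. There are three cases.

- If $r>c_2K$, then (A.9) gives $\lambda_i\le C\ell_r\le CnK^{1-2q}$.
- If $r_1\le r\le c_2K$, then (A.10) gives $\|MS_{\lambda_{i-1}}m\|^2\le C_LQ$. By (A.9) and (A.11), $\lambda_i\le C_LK$.
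- If $r<r_1$, then $\operatorname{tr}M\le C/(nK)$, and (A.14) gives $\lambda_i\le CK$.

In all cases
$$\lambda_i\le\bar\lambda:=C_L(K+nK^{1-2q})=o(nK).$$
By A4 and induction, this bound holds for every $i\ge1$ and every choice of cut-offs.

For $j\le d_n$, the product $\bar\lambda\mu_j$ is bounded. So $\operatorname{tr}S_{\bar\lambda}^2\ge c\,d_n$, with $c$ depending on $L$. The norm $\|S_\lambda\zeta\|$ decreases in $\lambda$, and Lemma 1 iii) gives
$$\inf_{i\ge1}\|S_{\lambda_i}\zeta\|^2\ge\|S_{\bar\lambda}\zeta\|^2\ge\{\sigma^2+o_p(1)\}\,c\,d_n .$$
By Lemma 1 ii), $\sup_{i\ge1}\|S_{\lambda_i}m-m\|^2\le C_L(1+nK^{-2q})$. This is $o(d_n)$: it is bounded if $K\ge n^{1/(2q)}$, and it is $o(K)$ by A3 otherwise. The triangle inequality completes the proof. $\Diamond$

**Proof of Theorem 3.** By the operator convergence in Step 3 above and the condition on $\epsilon$, the retained rank equals $r$ for large $n$. By (A.12), $nKM_\epsilon$ converges in operator norm to $\sum_{j\le r}\kappa_j^{-1}\varphi_j\otimes\varphi_j$. As its rank is bounded,
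$$nK\operatorname{tr}M_\epsilon\to\sum_{j\le r}\kappa_j^{-1},\qquad \operatorname{tr}M_\epsilon^2=O\{(nK)^{-2}\}.$$
Let $\lambda^+=\max(\lambda_0,2\Lambda K)=o(nK)$. By (A.13), uniformly in $\lambda\le\lambda^+$,
$$nK^2\|M_\epsilon S_\lambda Y\|^2\xrightarrow{\ p\ }\sum_{j\le r}\kappa_j^{-2}\Big(\int m\varphi_j\Big)^2>0 .$$
Hence $W_\epsilon(S_\lambda Y,\hat\sigma_i^2)/K\to\Lambda$ in probability, uniformly in $i$ and in $\lambda\le\lambda^+$. With probability tending to one the iterates never leave $[0,\lambda^+]$, and (6) follows.

As in Step 4, $\|S_{\hat\lambda}m-m\|^2=o_p(d_n)$. For fixed $x>0$, Lemma 1 gives
$$\|S_{xK}\zeta\|^2=\{\sigma^2+o_p(1)\}\operatorname{tr}S_{xK}^2,\qquad \operatorname{tr}S_{xK}^2\asymp d_n .$$
By monotonicity, $\|S_{\hat\lambda}\zeta\|^2$ lies between the values at any $x<\Lambda$ and any $x>\Lambda$, with probability tending to one. This proves that the error is of exact order $d_n/n$.

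Now let $K/n^{1/(2q)}\to\infty$. Since $\nu(\omega)\sim\omega^{2q}$ at zero, Lemma 1 i) gives $xK\mu_j\sim x(\pi j)^{2q}/\{(p!)^2n\}$ for $1\ll j\ll K$. By dominated convergence,
$$\operatorname{tr}S_{xK}^2\sim\frac1\pi\Big\{\frac{(p!)^2n}{x}\Big\}^{1/(2q)}\int_0^\infty\frac{du}{(1+u^{2q})^2}.$$
The integral equals $(2q-1)\pi/[4q^2\sin\{\pi/(2q)\}]$. Letting $x$ tend to $\Lambda$ from both sides proves (7). $\Diamond$

**Proof of Proposition 1.** For a spline $s=X\beta+Z\theta$ we have $\theta=(\tilde Z'\tilde Z)^{-1}\tilde Z's$. Hence $M_0=\tilde Z(\tilde Z'\tilde Z)^{-2}\tilde Z'$, and the eigenvalues of $\tilde Z'\tilde Z$ are the $1/\mu_j$. It follows that $\tilde M_\epsilon=\sum_{j\le r}\mu_ju_ju_j'$, where $r\asymp n^{1/(2q+1)}$ by Lemma 1 and A3.

Thus $\operatorname{tr}\tilde M_\epsilon^k\asymp r\mu_r^k$ for $k=1,2$. Since $1/(K\mu_r)\asymp r$, we have for all $\lambda\ge0$
$$\|\tilde M_\epsilon S_\lambda Y\|^2\le C\mu_r/K+2\mu_r^2\,\Xi r=O_p(r\mu_r^2).$$
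By (1) and A4, $\hat\lambda$ is of exact order $1/\mu_r\asymp Kr$ in probability. Lemma 1 and monotonicity give $\|S_{\hat\lambda}m-m\|^2=O_p(r)$ and $\|S_{\hat\lambda}\zeta\|^2=O_p(r)$. Therefore $\mathrm{ASE}(\hat\lambda)=O_p(r/n)=O_p(n^{-2q/(2q+1)})$. $\Diamond$
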